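# Near-unfaithfulness with strong edges: a doubly exponential sample bound for conservative learning of Gaussian causal structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative learner returns a set of causal graphs that should contain the true one. Lemeire, Meganck, Cartella and Liu argued that, weak edges aside, finite samples produce the same ambiguities as exact violations of faithfulness. We determine how far this holds for linear Gaussian models under causal sufficiency, minimality and triangle faithfulness. We construct triangle-free models on $n$ variables with bounded degree, covariance eigenvalues bounded above and below, and edges of constant strength. In one family the graph is identifiable for every choice of nonzero coefficients, yet $2^{2^{\Omega(n)}}$ samples are needed to tell it from its complete reversal. In a second family a non-adjacency is identifiable for every such choice, yet as many samples are needed to tell it from a strong edge. For fixed bounds on degree, eigenvalues, edge strength and triangle dependencies, $2^{2^{O(n)}}$ samples suffice to remove every ambiguity that cannot occur exactly.

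*Keywords:* Causality, Structure learning, Faithfulness, Sample complexity, Orthogonal matrices

## 1. Introduction

A causal Directed Acyclic Graph (DAG) shows itself in observational data through the Conditional Independencies (CIs) of the Markov condition. Faithfulness says that there are no further CIs, and it makes the Markov equivalence class learnable [2]. When faithfulness is weakened, other DAGs may explain the data equally well. A conservative algorithm then reports the ambiguity [3].

Building on Zhang and Spirtes [4], Lemeire et al. [1] studied the ambiguities that remain under minimality and triangle faithfulness. They began with exact CIs and then carried the analysis over to finite samples. Their argument is that a nearly unfaithful distribution displays the same CI patterns as an unfaithful one, and so the same ambiguities [1, Section 7.1]. They conclude that the analysis marks the limits of reliable learning, the undetectable cases being weak edges and triangle unfaithfulness.

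This argument is informal, and we test a modest formal version of it. Suppose that there are no weak edges, no nearly unfaithful triangles and no nearly deterministic relations. How many samples does a learner need to discard the DAGs that cannot be confused with the true DAG at *any* parameter value?

For linear Gaussian models the worst-case answer is $2^{2^{\Theta(n)}}$, for every sufficiently large fixed degree bound and sufficiently small fixed strength bound. The passage from exact to finite samples is therefore valid in the limit, but its cost can be doubly exponential. The lower bound applies to all learners, whether or not they use independence tests. It holds for adjacencies as well as for orientations.

Section 2 fixes the setting. Sections 3 and 4 describe two kinds of exact ambiguity. Section 5 turns them into ambiguities that exist only approximately, and Section 6 derives the sample bounds. Section 7 compares the results with earlier work. The longer proofs are in the appendices.

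## 2. Gaussian causal models

Throughout, distributions are centered nonsingular Gaussians, and there are no latent common causes. We write $K$ for the inverse covariance matrix, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Degrees and triangles refer to the skeleton.

### 2.1. DAGs and sums of squares

A distribution $P$ has density proportional to $e^{-q/2}$, where $q$ is the quadratic form with matrix $K$. A DAG $G$ is Markovian for $P$ exactly when

$$q=\sum_v \ell_v^2, \tag{1}$$

where $\ell_v$ is a linear form in $v$ and its parents $\mathrm{pa}(v)$, with a nonzero coefficient on $v$. Up to sign, $\ell_v$ is the standardized residual of $v$ given its parents. These residuals are independent standard normal variables. Collecting their coefficients as the rows of a matrix $L$ gives $K=L^{\mathsf T}L$.

The DAG is *minimal* if every parent has a nonzero coefficient. Equivalently, the partial correlation $\rho(u,v\mid \mathrm{pa}(v)\setminus u)$ is nonzero for every edge $u\to v$.

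*Triangle faithfulness* [4] concerns any three mutually adjacent variables $u,w,v$. If $w$ is a collider on the path $u-w-v$, then $u$ and $v$ must be dependent given every set that contains $w$. Otherwise they must be dependent given every set that omits $w$.

### 2.2. Exact ambiguities

**Definition 1 (Confusable DAGs).** A DAG is *admissible* for $P$ if it is Markovian, minimal and triangle faithful. Two DAGs are *confusable* if both are admissible for some Gaussian distribution.

Even unlimited data cannot exclude an admissible DAG. On the other hand, a feature shared by all DAGs confusable with $G$ is identifiable at every parameter value for which $G$ is admissible. The rival DAGs in this definition may have triangles and arbitrary degrees.

**Lemma 1.** *Let $G$ be admissible for $P$.*

*(a) If $u$ and $v$ are adjacent, then $K_{uv}\ne0$.*

*(b) The parents of a sink $v$ are exactly the $u\neq v$ with $K_{uv}\neq0$.*

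*(c) If a set $A$ is ancestral, that is, closed under taking parents, then the induced graph $G[A]$ is admissible for the marginal $P_A$.*

**Proof.** (a) If $u$ and $v$ have a common child, triangle faithfulness makes them dependent given all other variables, so $K_{uv}\neq0$. Otherwise exactly one form in (1) contains both, and $K_{uv}$ is a product of two nonzero coefficients.

(b) A sink occurs only in its own form.

(c) The marginal has the same forms $\ell_v$ for $v\in A$, and triangle faithfulness is inherited. □

### 2.3. Strong models

**Definition 2 (Strong model).** Let $0<\lambda\le1$. A pair $(G,P)$ with $G$ Markovian for $P$ is *$\lambda$-strong* if:

1. the eigenvalues of $K$ lie in $[\lambda,1/\lambda]$;
2. $|\rho(u,v\mid \mathrm{pa}(v)\setminus u)|\ge\lambda$ for every edge $u\to v$;
3. every partial correlation that triangle faithfulness requires to be nonzero has absolute value at least $\lambda$.

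These conditions exclude, in turn, near-determinism, the weak edges of [1], and near-violations of triangle faithfulness.

**Lemma 2.** *Let $G$ be triangle-free, with degree at most $d$ and no directed path of more than $l$ edges. Suppose that in each $\ell_v$ the coefficients of $v$ and its parents have absolute values in $[\kappa,1/\kappa]$. Then the model is $\lambda$-strong for some $\lambda$ depending only on $d,l,\kappa$.*

**Proof.** We have $\|L\|\le(d+1)/\kappa$. Write $L=\Delta(I-B)$, with $\Delta$ the diagonal of $L$. Then $\|B\|\le d/\kappa^2$ and $B^{l+1}=0$, which bounds $\|L^{-1}\|$. This gives condition 1.

For an edge $u\to v$ and $Z=\mathrm{pa}(v)\setminus u$,

$$\rho(u,v\mid Z)^2=B_{vu}^2\,\frac{\mathrm{Var}(u\mid Z)}{\mathrm{Var}(v\mid Z)}.$$

Both variances lie between the extreme eigenvalues of $K^{-1}$, which gives condition 2. Condition 3 is vacuous. □

**Lemma 3.** *Let $P,P'$ be distributions on $n$ variables. Suppose that the eigenvalues of $K$ are at least $\lambda$ and that $\|K'-K\|\le\tau\lambda$ with $\tau\le1/5$. Then corresponding partial correlations differ by at most $5\tau$, and $\mathrm{KL}(P\|P')\le n\tau^2/2$.*

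**Proof.** We have $(1-\tau)K\preceq K'\preceq(1+\tau)K$. The conditional covariance matrix $C$ of two variables is a principal submatrix of the inverse of a principal submatrix of $K$. Hence $C/(1+\tau)\preceq C'\preceq C/(1-\tau)$.

Rescale the two variables so that $C$ has unit diagonal. Then $\|C\|\le2$ and $\|C'-C\|\le5\tau/2$. Thus $|C'_{12}-\rho|\le5\tau/2$, and

$$|\rho'-C'_{12}|=|\rho'|\,\bigl|1-\sqrt{C'_{11}C'_{22}}\bigr|\le5\tau/2.$$

Finally, the eigenvalues $\mu_i$ of $K^{-1}K'$ are within $\tau$ of 1, so the divergence $\frac12\sum_i(\mu_i-1-\ln\mu_i)$ is at most $n\tau^2/2$. □

## 3. Ambiguous orientations

Let $T$ be a square matrix, and let $\mathbf x,\mathbf y$ be vectors of variables indexed by its rows and columns. Put

$$q^{\to}=|\mathbf x|^2+\tfrac1{16}|5\mathbf y-3T^{\mathsf T}\mathbf x|^2,\qquad q^{\leftarrow}=|\mathbf y|^2+\tfrac1{16}|5\mathbf x-3T\mathbf y|^2 .$$

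The first form belongs to the DAG $G_T$ that has an edge $x\to y$ whenever $T_{xy}\ne0$. The second belongs to the reversal of $G_T$. Expanding gives

$$q^{\to}-q^{\leftarrow}=\tfrac9{16}\left[\mathbf x^{\mathsf T}(TT^{\mathsf T}-I)\mathbf x-\mathbf y^{\mathsf T}(T^{\mathsf T}T-I)\mathbf y\right]. \tag{2}$$

So an orthogonal $T$ makes the two DAGs confusable. For graphs of this shape there is no other source of ambiguity.

**Definition 3 (Reversible set).** A DAG is *two-layered* if its variables split into sets $X$ and $Y$ such that all edges go from $X$ to $Y$ and every $y\in Y$ has a parent. A set $J\subseteq Y$ is *reversible* if it is empty, or if some orthogonal matrix with rows $\mathrm{pa}(J)$ and columns $J$ is nonzero exactly at the edges into $J$.

**Theorem 1.** *A DAG $H$ is confusable with a two-layered DAG $G$ if and only if $H$ arises from $G$ by reversing all edges into a reversible set.*

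In particular, the skeleton of a two-layered Gaussian model is always identifiable, without adjacency faithfulness. Appendix A contains the proof. Its main step shows that a variable of $Y$ with a child in $H$ cannot also have a parent in $H$.

## 4. Ambiguous adjacencies

In deeper graphs the skeleton can be ambiguous, even without triangles. On the variables $a,b,s,r,w_1,\dots,w_5$ define

$$\begin{aligned}
g={}&3a^2+s^2+r^2+(3b+4a+2s)^2+(3w_1-4a+2s+r)^2+(6w_2+a+4r)^2\\
&+(6w_3+b-4w_1+2w_2)^2+(2w_4+s+6w_3)^2+(6w_5+r+w_4)^2,\\[2pt]
h={}&(6a+2b-2w_1+w_2)^2+6(b+s+w_3)^2\\
&+(2s+r+3w_1+w_4)^2+2(3r+4w_2+w_5)^2 .
\end{aligned}$$

The two forms have the same derivatives in $a,b,s,r$:

| Variable | Half the derivative of $g$, and of $h$ |
|---|---|
| $a$ | $36a+12b-12w_1+6w_2$ |
| $b$ | $12a+10b+6s-4w_1+2w_2+6w_3$ |
| $s$ | $6b+10s+2r+6w_1+6w_3+2w_4$ |
| $r$ | $2s+19r+3w_1+24w_2+w_4+6w_5$ |

Hence $g-h$ depends only on $w_1,\dots,w_5$. Let $g',h'$ be the same forms with new variables $a',b',s',r'$ in place of $a,b,s,r$. Then

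$$q_0:=g+h'=g'+h. \tag{3}$$

Assign each square in $g+h'$ to its first variable. This is a representation (1) for the DAG $\Gamma$ with sources $a,s,r$ and the following parents.

| Variable | Parents | Variable | Parents |
|---|---|---|---|
| $b$ | $a,s$ | $w_5$ | $r,w_4$ |
| $w_1$ | $a,s,r$ | $r'$ | $w_2,w_5$ |
| $w_2$ | $a,r$ | $s'$ | $r',w_1,w_4$ |
| $w_3$ | $b,w_1,w_2$ | $b'$ | $s',w_3$ |
| $w_4$ | $s,w_3$ | $a'$ | $b',w_1,w_2$ |

No variable has two adjacent parents, so $\Gamma$ is triangle-free. The sum $g'+h$ gives the DAG $\Gamma'$ obtained by exchanging primed and unprimed letters. By (3), both DAGs are admissible for one distribution on 13 variables. The variables $r$ and $s$ are sources in $\Gamma$, whereas $\Gamma'$ contains the edge $r\to s$.

## 5. Ambiguities that exist only approximately

By Theorem 1, an exact reversal needs an orthogonal matrix. By (2), an approximate reversal needs only an almost orthogonal one. The next lemma, proved in Appendix B, separates these requirements.

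**Lemma 4.** *There are absolute constants $C_1,D,\kappa>0$ such that for every sufficiently large $k$ there is a square matrix $T$ with the following properties.*

1. *Its order is at most $C_1k$, and each row and column has between 1 and $D$ nonzero entries.*
2. *Its nonzero entries have absolute values in $[\kappa,2]$.*
3. *$\|T^{\mathsf T}T-I\|=\|TT^{\mathsf T}-I\|\le3\cdot4^{-2^k}$.*
4. *$G_T$ has no nonempty reversible set.*

Call $P$ and $Q$ *$\varepsilon$-close* if $\mathrm{KL}(P\|Q)\le\varepsilon$ and all corresponding partial correlations differ by at most $\varepsilon$. There are absolute constants $d_0,\lambda_0,c,n_0>0$ for which the next two theorems hold. We write $\varepsilon_n=2^{-2^{cn}}$.

### 5.1. Orientations

**Theorem 2.** *For every $n\ge n_0$ there are faithful, triangle-free, $\lambda_0$-strong Gaussian models $(G,P)$ and $(H,Q)$ on $n$ variables, of degree at most $d_0$, such that:*

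1. *no DAG other than $G$ is confusable with $G$;*
2. *$H\neq G$ is obtained by reversing every edge of $G$;*
3. *$P$ and $Q$ are $\varepsilon_n$-close.*

### 5.2. Adjacencies

**Theorem 3.** *For every $n\ge n_0$ there are faithful, triangle-free, $\lambda_0$-strong Gaussian models $(G,P)$ and $(H,Q)$ on $n$ variables, of degree at most $d_0$, and two variables $r,s$, such that:*

1. *$r$ and $s$ are non-adjacent in every DAG confusable with $G$;*
2. *$H$ contains the edge $r\to s$;*
3. *$P$ and $Q$ are $\varepsilon_n$-close.*

Both theorems are proved in Appendix A. For Theorem 3, we make each of the sources $r,s$ of $\Gamma$ a sink of its own copy of $G_T$. A rival DAG can give $r$ or $s$ a parent inside $\Gamma$ only by reorienting the attached copy, and no choice of parameters permits this exactly. Up to a doubly exponentially small error, however, both copies can be reversed. Then $\Gamma$ can be replaced by $\Gamma'$.

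## 6. Finite sample case

### 6.1. Observed patterns of independencies

In the finite-sample analysis of [1], independence is declared when a dependency strength falls below a threshold. Take this strength to be the absolute partial correlation, and suppose that it is measured without error.

**Corollary 1.** *Let $P$ be as in Theorem 2 or 3, and let $\varepsilon_n\le t<\lambda_0/2$. No nonsingular Gaussian distribution has as its vanishing partial correlations exactly those with $|\rho_P|\le t$.*

**Proof.** Every partial correlation that vanishes by d-separation in $G$ or in $H$ has $|\rho_P|\le\varepsilon_n$. Every one that expresses minimality of $G$ or of $H$ has $|\rho_P|\ge\lambda_0-\varepsilon_n>t$. Both triangle-free DAGs would therefore be admissible for such a distribution. But they are not confusable. □

So near-unfaithfulness can produce a CI pattern that no exact Gaussian distribution produces, across a very wide range of thresholds.

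### 6.2. The required sample size

**Definition 4 (Successful learner).** A learner, possibly randomized, maps independent samples to a set of DAGs. It *succeeds* on $(G,P)$ if the set contains $G$ and contains only DAGs confusable with $G$. Let $N(n,d,\lambda)$ be the least sample size at which some learner succeeds with probability at least $2/3$ on every $\lambda$-strong Gaussian model with $n$ variables and degree at most $d$.

This asks less than recovering the admissible DAGs of $P$. The learner may keep any DAG that is confusable with $G$ at some parameter value, however far from the true one.

**Theorem 4.** *There is an absolute constant $C$ such that, for $n\ge n_0$, $d\ge d_0$ and $\lambda\le\lambda_0$,*

$$\tfrac15\,2^{2^{cn}}\ \le\ N(n,d,\lambda)\ \le\ (2/\lambda)^{2^{Cdn}} .$$

*The lower bound also holds if the models are faithful and triangle-free and only adjacencies are requested. In that version, the learner must output a set of pairs that includes all true adjacencies and includes only pairs adjacent in some DAG confusable with the true one.*

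For fixed $d$ and $\lambda$ in this range, $\log\log N=\Theta(n)$. The lower bound follows from Theorem 3. The upper bound uses a separation estimate from real algebraic geometry [5]. Appendix A gives the details.

## 7. Related work

Robins et al. [6] showed that faithfulness alone does not give uniform consistency. Kalisch and Bühlmann [7] obtained it from strong faithfulness, whose restrictiveness was quantified by Uhler et al. [8]. Spirtes and Zhang [9] obtained uniform error control from a quantitative form of triangle faithfulness, with a procedure that may withhold judgment. Theorem 4 shows how long any sound procedure may have to withhold it, even on a question that is identifiable at every parameter value.

The closest statistical work is that of Evans [10]. He showed that graphical models can be tangent where they intersect, so that small effects require unusually large samples. In our examples all edges have constant strength, and the two models have no common point with all coefficients nonzero. The information-theoretic lower bounds of Ghoshal and Honorio [11] and Gao et al. [12] grow logarithmically in $n$ when degree and signal strength are fixed. We know of no published doubly exponential lower bound for sparse Gaussian DAGs.

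Gaps between exact and approximate CI implication were studied by Kenig and Suciu [13] and, for Gaussian DAGs, by Drton et al. [14]. Li [15] proved that implication from two discrete Bayesian network structures is undecidable.

Minimal Gaussian DAGs with different skeletons can share a distribution when triangle faithfulness fails [16]. Triangle-free discrete examples come from XOR relations [1,17]. The four-variable case of the reversal in Section 3 falls under the classification of Lněnička and Matúš [18].

Several of our tools are classical. Zero patterns of orthogonal matrices have been studied since a question of Fiedler; see [19]. Encoding arithmetic by cross-ratios goes back to von Staudt. It underlies Mnëv's universality theorem [20], and Boege [21] used von Staudt constructions for general Gaussian CI constraints. Repeated squaring is the standard source of doubly exponential gaps [5, Example 13]. The matrix completion in Appendix B is a form of Halmos's dilation [22]. What we add is the control of all rival DAGs, through Theorem 1 and the attachment argument of Theorem 3, together with an encoding in which no edge becomes weak.

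## 8. Conclusions

For linear Gaussian models, weak edges and unfaithful triangles are not the only obstacles between exact and finite-sample learning. Some orientations and non-adjacencies are identifiable for all nonzero coefficients and still need doubly exponentially many samples. For fixed degree and strength bounds, this is the worst that can happen.

The results do not show that the algorithm of [1] is unsound, since it may return a larger set of DAGs. They show that no refinement can always reduce that set to the exact ambiguities at a feasible sample size.

The examples are finely tuned worst cases, and we have not optimized the constants. Identifiability is meant within the Gaussian family. We leave open the corresponding question for binary variables and the optimal dependence on the degree.

## Appendix A. Proofs

**Theorem 1.** *The DAGs confusable with a two-layered $G$ are those obtained by reversing all edges into a reversible set.*

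**Proof.** Suppose that $J$ is reversible, with orthogonal matrix $T$. Use $q^\to=q^\leftarrow$ on $\mathrm{pa}(J)\cup J$, and give the other variables any forms for $G$ with nonzero coefficients. Both DAGs are then Markovian, minimal and triangle-free.

Conversely, let $G$ and $H$ be admissible for $P$.

*(I) Reduction.* The matrix $K_{YY}$ is diagonal, so by Lemma 1(a), $H$ has no edge within $Y$. Let $J$ be the set of $y\in Y$ that have a child in $H$. The other members of $Y$ are sinks in both DAGs, and have the same parents in both by Lemma 1(b). By Lemma 1(c) we may delete them and assume that $Y=J$.

The variables of $X$ are independent. This gives:

(∗) If $x\to x'$ in $H$ with $x,x'\in X$, then no other parent of $x'$ is adjacent to $x$.

Indeed, such a parent would be a non-collider between $x$ and $x'$ in a triangle. Triangle faithfulness would then require $x$ and $x'$ to be marginally dependent.

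*(II) Comparison of coefficients.* After rescaling the variables, the representations (1) for $G$ and $H$ read

$$|\mathbf x|^2+\sum_y(y+k_y\cdot\mathbf x)^2=\Bigl|F\mathbf x+\sum_y b_y\,y\Bigr|^2+\sum_y(\delta_y y+a_y\cdot\mathbf x)^2 .$$

Here $\delta_y\ne0$. The vectors $k_y,a_y,b_y\in\mathbb R^X$ have as their supports the $G$-parents, the $H$-parents and the $H$-children of $y$, respectively. In particular $b_y\ne0$. Fix a topological order of $H$. In this order $F$ is lower triangular and invertible. Comparing coefficients gives

$$b_y\cdot b_{y'}=0\quad(y\ne y'),\qquad k_y=F^{\mathsf T}b_y+\delta_ya_y, \tag{4}$$

$$I+\sum_yk_yk_y^{\mathsf T}=F^{\mathsf T}F+\sum_ya_ya_y^{\mathsf T}. \tag{5}$$

*(III) Every $a_y$ is zero.* Otherwise let $y$ be last in the order with $a_y\ne0$, and put $z=F^{-1}b_y$. The vector $z$ is supported after $y$, while every $a_{y'}$ is supported before $y$. So $a_{y'}\cdot z=0$, and (4) gives $k_{y'}\cdot z=b_{y'}\cdot b_y$, for all $y'$. Applying (5) to $z$ yields

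$$z+|b_y|^2k_y=F^{\mathsf T}b_y. \tag{6}$$

Let $x$ be an $H$-parent of $y$. Then $z_x=0$. Also $(F^{\mathsf T}b_y)_x=0$, because $x$ is not a child of $y$, and by (∗) it is not a parent of a child of $y$. By (4), coordinate $x$ of (6) now reads $|b_y|^2\delta_y(a_y)_x=0$. This is a contradiction.

*(IV) $F$ is diagonal.* The coordinates of $F\mathbf x+\sum_y b_yy$ and the variables $\delta_yy$ are independent standard normals. Let $M$ have columns $b_y/\delta_y$. Computing the covariance of $F\mathbf x$ in two ways gives

$$FF^{\mathsf T}=I+MM^{\mathsf T}. \tag{7}$$

Suppose that $x\to x'$ is an edge of $H$ within $X$. By (∗), its ends have no common parent. Entry $(x,x')$ of (7) is then $F_{xx}F_{x'x}\ne0$ on the left and zero on the right. So there is no such edge.

*(V) Conclusion.* Now $k_y=Fb_y$ has the same support as $b_y$, so $H$ reverses exactly the edges into $J$. By (4) and (7), the restriction of $M$ to the rows $\mathrm{pa}(J)$ has nonzero orthogonal columns and nonzero orthogonal rows. It is therefore square. Normalizing its columns gives the required orthogonal matrix. □

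**Common part of Theorems 2 and 3.** Take $T$ from Lemma 4 with $k=\lfloor(n-11)/(4C_1)\rfloor$, and put $\varepsilon=3\cdot4^{-2^k}$. In each proof below we give two triangle-free models on at most $n$ variables with $\|K_P-K_Q\|\le9\varepsilon/16$. Their degrees, path lengths and coefficients satisfy Lemma 2 with absolute constants.

Add isolated standard normal variables to reach $n$. By Lemma 1(a), these are isolated in every confusable DAG, so by Lemma 1(c) they do not affect the claims.

Faithful parameter values are dense in a linear Gaussian DAG model [2]. A sufficiently small perturbation of each model therefore makes it faithful while keeping $\|K_P-K_Q\|\le\varepsilon$. By Lemma 2, both models are $\lambda_0$-strong for an absolute $\lambda_0$. Lemma 3, with $\tau=\varepsilon/\lambda_0$, shows that they are $\varepsilon_n$-close for any fixed $c<1/(4C_1)$ and all large $n$.

**Theorem 2.** *A DAG that is confusable only with itself can have a strong model $\varepsilon_n$-close to a strong model of its reversal.*

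**Proof.** Take $G=G_T$ with the form $q^\to$, and its reversal $H$ with the form $q^\leftarrow$. Equation (2) gives the bound on $\|K_P-K_Q\|$. By Theorem 1 and property 4 of Lemma 4, only $G$ is confusable with $G$. □

**Theorem 3.** *A strong model with an always identifiable non-adjacency can be $\varepsilon_n$-close to a strong model in which that pair is adjacent.*

**Proof.** *(I) Construction.* Take $\Gamma$ and two disjoint copies of $G_T$. Identify $r$ with a sink of the first copy and $s$ with a sink of the second, and call the result $G$. Obtain $H$ by replacing $\Gamma$ with $\Gamma'$ and reversing both copies. Both graphs are acyclic and triangle-free, since each copy is attached at a single vertex.

Define $P$ and $Q$ by the forms

$$q_1^{\to}+q_2^{\to}+(q_0-r^2-s^2)\qquad\text{and}\qquad q_0+(q_1^{\leftarrow}-r^2)+(q_2^{\leftarrow}-s^2).$$

With $q_0=g+h'$, the first is a representation (1) for $G$. With $q_0=g'+h$, the second is one for $H$. Their difference consists of two copies of (2) on disjoint variables, which gives the bound on $\|K_P-K_Q\|$.

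*(II) The non-adjacency is identifiable.* Let $G$ and a DAG $G^*$ be admissible for an arbitrary Gaussian $P^*$, with inverse covariance $K^*$. Let $A$ be the vertex set of the first copy, and let $O$ be its complement. From the forms for $G$,

$$K^*_{uv}=0\qquad\text{for all }u\in A\setminus\{r\},\ v\in O.$$

By Lemma 1(a), $G^*$ has no edge between these two sets. If $r$ had $G^*$-parents $u\in A\setminus\{r\}$ and $v\in O$, its form would be the only one containing both. That would give $K^*_{uv}\ne0$. So the parents of $r$ lie entirely in $A$ or entirely in $O$.

Suppose that $r$ has a parent in $O$. Then $O\cup\{r\}$ is ancestral in $G^*$. The conditional density of $A\setminus\{r\}$ given this set is the product of the corresponding $G^*$-conditionals, and these involve only variables of $A$. Thus $G^*[A]$, in which $r$ is a source, is Markovian and minimal for $P^*_A$. It also inherits triangle faithfulness.

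The set $A$ is ancestral in $G$, so $G[A]=G_T$ is admissible for $P^*_A$ too. Theorem 1 and Lemma 4 force $G^*[A]=G_T$. But $r$ has a parent in $G_T$, a contradiction.

Hence $s$ is not a parent of $r$ in $G^*$. The same argument for the second copy shows that $r$ is not a parent of $s$. □

**Theorem 4.** *In the stated range, $\frac15 2^{2^{cn}}\le N(n,d,\lambda)\le(2/\lambda)^{2^{Cdn}}$, and the lower bound holds for adjacencies alone.*

**Proof.** *(I) Lower bound.* A successful learner of DAGs gives a successful learner of adjacencies, by taking the union of its skeletons. Consider the two models of Theorem 3. With probability at least $2/3$, the learner must omit $\{r,s\}$ under $P$ and include it under $Q$. Pinsker's inequality gives

$$\tfrac13\le \mathrm{TV}(P^N,Q^N)\le\sqrt{N\varepsilon_n/2},$$

so $N\ge2/(9\varepsilon_n)$.

*(II) Separation of models that are not confusable.* We use the following result [5, Theorem 1]. Let a subset of $\mathbb R^p$, $p\ge2$, be defined by $m$ non-strict polynomial inequalities, and let $f$ be a further polynomial. Suppose that all these polynomials have integer coefficients of absolute value at most $\Lambda$, and degree at most an even number $e$. If the minimum of $f$ on a compact connected component is nonzero, then its absolute value is at least

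$$\bigl(2^{4-p/2}\max\{\Lambda,2p+2m\}\,e^p\bigr)^{-p2^pe^p}. \tag{8}$$

Let $(G,P)$ and $(H,Q)$ be $\lambda$-strong models of degree at most $d$, with $G$ and $H$ not confusable. Their coefficient matrices $L_G,L_H$ together have $p\le(d+2)n$ free entries, and each has norm at most $1/\lambda$. Put $W=\lceil30n/\lambda^3\rceil$. Enclose each free entry in an interval $[j/W,(j+1)/W]$ with $j$ an integer. This defines a box in $\mathbb R^p$.

Within the box, each coefficient matrix moves by at most $n/W$ in norm. Each inverse covariance therefore moves by at most $\lambda^2/10$, and stays positive definite. By Lemma 3, partial correlations move by at most $\lambda/2$. So throughout the box, each of the two DAGs is admissible for its own distribution.

Since $G$ and $H$ are not confusable, the quartic polynomial

$$f=\|L_G^{\mathsf T}L_G-L_H^{\mathsf T}L_H\|_F^2$$

is positive on the box. Its coefficients are integers of size at most $4n^4$. The $2p$ inequalities defining the box have integer coefficients of size $O(n/\lambda^4)$. By (8) with $e=4$,

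$$\|K_P-K_Q\|_F\ge\gamma:=(\lambda/2)^{2^{C_2dn}} \tag{9}$$

for an absolute constant $C_2$.

*(III) The learner.* Let $\hat\Sigma$ be the empirical second-moment matrix, and put $t=\lambda^2\gamma/3$. Output every DAG of degree at most $d$ that has a $\lambda$-strong model whose covariance is within Frobenius distance $t$ of $\hat\Sigma$. We make no claim of computational efficiency.

For the true covariance $\Sigma$,

$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2=\frac1N\sum_{u,v}(\Sigma_{uu}\Sigma_{vv}+\Sigma_{uv}^2)\le\frac{2n^2}{\lambda^2N}.$$

If $N\ge54n^2/(\lambda^6\gamma^2)$, Markov's inequality gives $\|\hat\Sigma-\Sigma\|_F\le t$ with probability at least $2/3$. On this event the true DAG is output. Every DAG in the output has a strong model with $\|\Sigma'-\Sigma\|_F\le2t$, and hence $\|K'-K\|_F\le2t/\lambda^2<\gamma$. By (9), it is confusable with the true DAG. The sample size used is at most $(2/\lambda)^{2^{Cdn}}$ for a suitable $C$. □

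## Appendix B. Almost orthogonal matrices

We prove Lemma 4. Call a matrix *controlled* if it has $O(k)$ rows and columns, $O(1)$ nonzero entries in each row and column, and all nonzero entries between two positive constants in absolute value. All constants are independent of $k$. Two matrices have the *same pattern* if they are nonzero in exactly the same positions.

**Step 1. An inconsistent system that is almost solvable.** Consider

$$\begin{gathered}
s_i+t_i=1,\qquad s_it_i=p_i,\qquad s_{i+1}s_{i+1}=p_i\qquad(0\le i<k),\\
s_0s_0=t_0,\qquad s_k+s_k=1 .
\end{gathered} \tag{10}$$

The first line implies $1-4s_{i+1}^2=(1-2s_i)^2$. So $s_k=1/2$ forces $s_0=t_0=1/2$, which contradicts $s_0^2=t_0$. There is no real solution.

Now set $s_0=(\sqrt5-1)/2$, and solve the first line with positive square roots. Every equation except $s_k+s_k=1$ holds. The errors $e_i=|1-2s_i|$ satisfy $e_0<1/4$ and $e_{i+1}\le e_i^2$, so

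$$e_k\le4^{-2^k}.$$

All the variables have values in $[1/5,1]$. We use these values below.

**Step 2. Encoding the system in a matrix $U$.** A *cell* consists of an ordered pair of rows $(i,i')$ and an ordered pair of columns $(j,j')$ whose four entries are nonzero. Its *value* is

$$\frac{U_{ij'}U_{i'j}}{U_{ij}U_{i'j'}} .$$

For each variable $\alpha$, each equation $\alpha\beta=\gamma$ and each equation $\alpha+\beta=1$ of (10), place the corresponding block below on new rows and columns:

$$\begin{pmatrix}1&1\\ \alpha&1\end{pmatrix},\qquad
\begin{pmatrix}1&1&1\\ \alpha\beta&\beta&1\end{pmatrix},\qquad
\begin{pmatrix}1&1&1\\ \alpha&1&0\\ \beta&0&1\end{pmatrix}.$$

We will also declare certain pairs of rows *linked*. Call a matrix a *realization* if it has the pattern of $U$ and its linked rows are orthogonal.

*Variables.* The first block is a cell of value $\alpha$.

*Products.* In the second block, the column pairs $(1,2)$, $(2,3)$ and $(1,3)$ give cells of values $\alpha$, $\beta$ and $\gamma$. For any nonzero entries, the third value is the product of the first two.

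*Sums.* In the third block, rows and columns $(1,2)$ give a cell of value $\alpha$, and rows and columns $(1,3)$ give one of value $\beta$. Add a new row with entries $(1,-\alpha,-\beta)$ in these three columns, and link it to the three rows of the block. The inner products are $1-\alpha-\beta$, $0$ and $0$.

In a realization, this block is singular. If its two cells have values $\chi$ and $\chi'$, its determinant is the product of its diagonal entries times $1-\chi-\chi'$. Hence $\chi+\chi'=1$.

*Occurrences.* For each occurrence of a variable in an equation, we tie the variable's cell to the corresponding cell of the equation. Write these two cells, in either order, as $(i,i';j,j')$ and $(l,l';h,h')$. They have equal values in $U$. Fill four positions outside the blocks by setting

$$(U_{ih},U_{ih'})=(U_{lh},U_{lh'}),\qquad (U_{i'h},U_{i'h'})=\mu\,(U_{l'h},U_{l'h'}),$$

where $\mu$ is chosen so that $U_{i'h}/U_{ih}=U_{i'j}/U_{ij}$. The four submatrices

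$$\{i,l\}\times\{h,h'\},\quad\{i',l'\}\times\{h,h'\},\quad\{i,i'\}\times\{j,h\},\quad\{i,i'\}\times\{j',h'\}$$

are then singular. The first three are singular by construction, and the fourth because the two cells have equal values.

For each of these submatrices, with first row $(\xi,\zeta)$, add a new row with entries $(\zeta,-\xi)$ in its two columns. Link the new row to both rows of the submatrix. In any realization the four submatrices are singular. Both tied cells then have the same value as the cell $(i,i';h,h')$.

A variable occurs at most twice in an equation. If it occurs twice, take the two blocks in opposite orders for the two ties. Then no position is filled twice.

Each variable has $O(1)$ occurrences, so $U$ is controlled. Its linked rows are orthogonal, except for one pair with inner product $1-2s_k$. It has no realization, because the values of the variable cells in a realization would solve (10).

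**Step 3. The unlinked pairs.** Consider each unlinked pair of rows with overlapping supports, and let $\sigma$ be its inner product. Append two columns that are nonzero only in these two rows. Give one row the entries $(1,1)$ and the other the entries $(1+\sigma^2,\,-1-\sigma-\sigma^2)$.

This makes the pair orthogonal and changes no other inner product between distinct rows. The new entries have absolute value at least $3/4$, and the matrix remains controlled. Its rows $u_i$ are now pairwise orthogonal, apart from the one exceptional pair. No matrix with the same pattern has pairwise orthogonal rows, since it would contain a realization.

**Step 4. Completion without small entries.** Color the rows with $O(1)$ positive integers $\nu(i)$, so that rows with overlapping supports get different colors. Let $\eta>0$ be a small constant. Multiply $u_i$ by $\eta^{\nu(i)}$, and append one private column for each row, with the positive entry that makes the row a unit vector. The resulting matrix $R$ is controlled, and $RR^{\mathsf T}=I+E$ with $\|E\|\le e_k$.

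Define the symmetric matrix

$$T=\begin{pmatrix}0&R\\R^{\mathsf T}&I-R^{\mathsf T}R\end{pmatrix}.$$

Multiplication gives

$$T^2-I=\begin{pmatrix}I\\-R^{\mathsf T}\end{pmatrix}E\begin{pmatrix}I&-R\end{pmatrix}.$$

Hence $\|T^2-I\|\le(2+e_k)e_k\le3e_k$, and all entries of $T$ are at most 2 in absolute value.

We check that the nonzero entries of $I-R^{\mathsf T}R$ are bounded away from zero when $\eta$ is small enough.

- An off-diagonal entry involving a private column is zero or, up to sign, a single product of nonzero entries of $R$.
- Any other off-diagonal entry is, up to sign, a sum of $O(1)$ terms $\eta^{2\nu(i)}u_{ij}u_{ij'}$. The rows contributing nonzero terms have distinct colors. So the term of lowest color is at least twice the sum of the others in absolute value.
- The diagonal entry at the private column of row $i$ is $\eta^{2\nu(i)}|u_i|^2$. Every other diagonal entry is at least $1/2$.

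Thus $T$ is controlled and has properties 1–3 of Lemma 4. By Step 3, applied to its first block of rows, no orthogonal matrix has the pattern of $T$.

**Step 5. Removing reversible sets.** Let $T$ have order $m$, and suppose that $J$ is a nonempty reversible set of $G_T$. Then $|\mathrm{pa}(J)|=|J|$. The squared entries in the rows $\mathrm{pa}(J)$ sum to at most $|J|(1+3e_k)$. The nonzero entries of the columns $J$ all lie in these rows, and their squares sum to at least $|J|(1-3e_k)$.

The remaining squared entries in these rows therefore sum to at most $6me_k$. For large $k$ this is smaller than the square of any nonzero entry, so they all vanish.

Up to permutations, $T$ is thus the direct sum of its block on $\mathrm{pa}(J)\times J$ and a smaller square matrix. The smaller matrix is nonempty and does not have the pattern of an orthogonal matrix, since otherwise $T$ would. It inherits properties 1–3. Replace $T$ by this matrix and repeat. The order decreases each time, so the process ends with a matrix that also has property 4. □
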